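# On the Blow-Up of von Neumann's Alternating Projection Algorithm for Moment Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the distance between the positive cone of $L_2$ and a finite system of moment constraints is not attained, then the alternating projections tend to infinity in norm. We describe this blow-up exactly, for smooth moment functions that include the constants and under a second-order nondegeneracy assumption. The iterates concentrate on a submanifold, of codimension $k$ say. Their cross-sections become parabolic, with width of order $n^{-1/(k+2)}$ if the distance is positive and $n^{-1/(k+4)}$ if it is zero. As measures, they converge to a limit which is independent of the starting point and minimizes a weighted $L_p$ norm with $p=(k+4)/(k+2)$. For the trigonometric moment problem we find the order of growth for all data. Without nondegeneracy, the measures need not converge.

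**Mathematics Subject Classifications (2020):** Primary 47J26, 44A60; secondary 65K10, 90C25.

**Key words:** Alternating projections, moment problem, displacement vector, self-similar blow-up, maximum entropy, super-resolution.

## 1. Introduction and Notation

Let $\Omega$ be a compact subset of a smooth Riemannian manifold, equal to the closure of its interior, and put $X:=L_2(\Omega)$. Let $V$ be a finite-dimensional space of continuous functions on $\Omega$ which are smooth in the interior, with $1\in V$. Denote the projection onto $V$ by $Q$. Given $y\in V$, the *moment problem* asks for a common point of

$$A:=\{x\in X: Qx=y\}\qquad\text{and}\qquad B:=\{x\in X:x\ge0\}.$$

From a starting point $b_0\in X$, von Neumann's algorithm generates

$$a_{n+1}:=P_Ab_n=b_n-(Qb_n-y),\qquad b_{n+1}:=P_Ba_{n+1}=a_{n+1}^+ .$$

With the *displacement vector* $v:=P_{\overline{B-A}}(0)$, the following is known from the work of Bauschke and Borwein ([1, Facts 1.2, Theorem 5.3] and [2]).

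FACTS 1.1.

(i) $b_n-a_{n+1}\to v$.

(ii) If $y\in\operatorname{int}_V QB$, then $(a_n)$ and $(b_n)$ converge linearly.

(iii) If the distance $d(A,B)$ is attained, then both sequences are bounded. Otherwise $\|a_n\|,\|b_n\|\to\infty$.

Moment problems are usually solved by minimizing an entropy, and [1, Section 5] presents the algorithm as a method that does without an objective function. In case (ii) it certainly has no preference, since every solution is a fixed point.

But divergence is no rarity here. It occurs for the first Fourier coefficients of a point mass, and for an open set of inconsistent data. Moreover, the $b_n$ have bounded mass even when their norms explode. So we ask: *what does the algorithm compute when it diverges?*

The answer is that it then has an objective function after all. Suppose the measures that fit the data best fill out a submanifold $Z$ of codimension $k$ (for instance, a finite set), and that the second-order condition of Definition 4.1 holds. Then, from every starting point, $b_n$ converges weak\* to the best-fitting density $g$ on $Z$ which minimizes

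$$\int_Z g^{\frac{k+4}{k+2}}\,(\det H_w)^{\frac1{k+2}} .$$

Here $H_w$ is the Hessian, normal to $Z$, of a function $w\in V$. If $v\neq0$, then $w=v$. If $v=0$, then $w$ is a renormalized limit of $b_n-a_{n+1}$, and we characterize it variationally.

We also obtain the shape of $b_n$, with exact constants. For the moments $1,\cos,\sin$ of a point mass on the circle, for example, $b_n$ is asymptotically a parabolic arc of half-width $(27\pi/n)^{1/5}$.

Borwein, Sims and Tam [4] continued the study of this algorithm in the consistent case. The work closest to ours is that of Chizat [5]. For a class of gradient methods including this one, he bounds the error in the least-squares objective by $O(n^{-q/(\dim\Omega+q)})$, with $q\in\{1,2,4\}$, and shows by examples that these orders cannot be improved. To our knowledge, the convergence of the measures when the best fit is not unique, the principle that selects their limit, and the exact asymptotics of the iterates are new.

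Section 2 relates the displacement vector to the best-fitting measures. Section 3 gives a criterion for $(b_n)$ to follow a self-similar sequence. The main theorem is proved in Section 4. In Section 5 we treat the trigonometric moment problem, and the last section contains two examples.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L_2$ norms and inner products, $\|\cdot\|_1$ for $L_1$ norms, and $1_U$ for the characteristic function of $U$. *Measures* are finite nonnegative Borel measures on $\Omega$, and we regard the elements of $B$ as measures. For a measure $\mu$, define $Q\mu\in V$ by $\langle Q\mu,\varphi\rangle=\int\varphi\,d\mu$ for all $\varphi\in V$. The notation $\alpha_n\sim\alpha_n'$ means $\alpha_n/\alpha'_n\to1$.

## 2. On Generalized Solutions

The *moment cone* $M:=\{Q\mu:\mu\text{ a measure}\}$ is closed, by weak\* compactness and because $1\in V$. It equals $\overline{QB}$. Put

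$$y^*:=P_My,\qquad W:=\{w\in V: w\ge0,\ \langle w,y^*\rangle=0\}.$$

DEFINITION 2.1. A *generalized solution* is a measure $\mu$ with $Q\mu=y^*$. We denote by $Z$ the closure of the union of the supports of all generalized solutions.

Every $w\in W$ vanishes on $Z$. Taking a countable convex combination, we obtain a generalized solution $\mu_0$ whose support is all of $Z$.

Since $B-A=(QB-y)+V^\perp$, we have $v=y^*-y$. Kolmogorov's criterion for the projection onto the cone $M$ then gives $v\in W$. Hence

$$f(x):=\tfrac12\|Qx-y\|^2-\tfrac12\|v\|^2=\langle v,x\rangle+\tfrac12\|Qx-y^*\|^2 .$$

Both terms on the right are nonnegative on $B$, and $\inf f(B)=0$.

The next estimate is standard for projected gradient methods (see [3]).

LEMMA 2.2. *If $z\in B$ and $0\le m<n$, then*

$$\|b_n-z\|^2\le\|b_m-z\|^2+2(n-m)\big(f(z)-f(b_n)\big).\tag{1}$$

*Consequently $Qb_n\to y^*$, every weak\* cluster point of $(b_n)$ is a generalized solution, and the mass of $b_n$ outside any neighbourhood of $Z$ tends to $0$.*

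*Proof.* The decomposition $a_{n+1}-z=(\mathrm{Id}-Q)(b_n-z)+(y-Qz)$ is orthogonal, and $\|a_{n+1}-b_{n+1}\|\ge\|y-Qb_{n+1}\|$. Since $P_B$ is firmly nonexpansive,

$$\|b_{n+1}-z\|^2+\|Qb_{n+1}-y\|^2\le\|a_{n+1}-z\|^2\le\|b_n-z\|^2+\|Qz-y\|^2 .$$

The choice $z=b_n$ shows that $(f(b_n))_{n\ge1}$ is nonincreasing, and summation gives (1). With $m=0$ we obtain $f(b_n)\to\inf f(B)=0$, so $Qb_n\to y^*$. In particular the masses $\langle1,b_n\rangle$ converge, and the rest follows from weak\* compactness. □

## 3. Comparison with Self-Similar Sequences

Fix an integer $k\ge1$, and let

$$\ell:=\begin{cases}2,&\text{if }v\ne0,\\4,&\text{if }v=0,\end{cases}\qquad\qquad h_t:=\Big(\frac{k+\ell}{k+2}\,t\Big)^{-1/(k+\ell)}\quad(t>0).$$

The constant is chosen so that $\frac{d}{dt}h_t^{-k-2}=h_t^{\ell-2}$.

Throughout this section, $c$ is a bounded Borel function on $\Omega$ and $w\in W$, with $w=v$ if $v\ne0$. We compare $b_n$ with

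$$z_n:=\varphi_n^+,\qquad\text{where}\quad\varphi_n:=h_n^{-k}c-h_n^{-k-2}w .$$

LEMMA 3.1. *If $1\le m<n$ and $b\in B$, then*

$$\|b-z_n\|^2\le\|b-z_m\|^2+2\langle\varphi_n-\varphi_m,z_n-b\rangle .$$

*Proof.* At a point where $\varphi_m\le0$, we have $w\ge h_m^2c^+$. Since

$$0\le h_n^{-k}-h_m^{-k}\le(h_n^{-k-2}-h_m^{-k-2})h_m^2,$$

it follows that $\varphi_n-\varphi_m\le0$ there. At all other points $z_m=\varphi_m$. Hence $z_n=P_B(z_m+\varphi_n-\varphi_m)$, and Kolmogorov's criterion yields

$$\langle z_m-z_n,b-z_n\rangle\le\langle\varphi_n-\varphi_m,z_n-b\rangle .$$

Now expand $\|(b-z_n)-(z_m-z_n)\|^2$. □

THEOREM 3.2. *Suppose there are points $z_n'\in B$ and real numbers $\lambda,\lambda'$ such that*

(a) $\|z_n\|^2=O(h_n^{-k})$ *and* $\|z_n-z_n'\|^2=o(h_n^{-k})$,

(b) $\langle c,z_n-b_n\rangle\to0$,

(c) $h_n^{-2}\langle w,z_n\rangle\to\lambda$ *and* $h_n^{-\ell}f(z_n')\to\lambda'$.

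*Put $\nu:=0$ if $v\neq0$ and $\nu:=\frac12\|w\|^2$ if $v=0$, and let $e:=\lambda'-\lambda+\nu$. Then, for every $0<\delta<1$,*

$$\limsup h_n^k\|b_n-z_n\|^2\le6e,\qquad\limsup h_n^{-\ell}f(b_n)\le\frac{\lambda'}{1-\delta}+\frac{6e}{\delta}.$$

*Proof.* Inequality (1) with $m=0$ and $z=z_n'$ gives $\|b_n\|^2=O(h_n^{-k})$. Thus $L:=\limsup h_n^k\|b_n-z_n\|^2$ is finite.

Fix $\delta$ and let $m:=\lfloor(1-\delta)n\rfloor$. By (1) with $z=z_m'$, and by (a),

$$\|b_n-z_m\|^2\le\|b_m-z_m\|^2+2(n-m)\big(f(z'_m)-f(b_n)\big)+o(h_n^{-k}).\tag{2}$$

The mean value theorem gives $h_n^{-k-2}-h_m^{-k-2}=(n-m)\sigma$, where $\sigma=h_t^{\ell-2}$ for some $t\in[m,n]$. By Lemma 3.1 and (b),

$$\|b_n-z_n\|^2\le\|b_n-z_m\|^2+2(n-m)\sigma\langle w,b_n-z_n\rangle+o(h_n^{-k}).$$

Next,

$$\sigma\langle w,b_n\rangle\le f(b_n)+\sigma^2\nu .$$

Indeed, if $v\ne0$, then $\sigma=1$ and $w=v$. If $v=0$, then $\langle w,b_n\rangle=\langle w,Qb_n-y\rangle$ and $f(b_n)=\frac12\|Qb_n-y\|^2$.

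When we combine these three inequalities, $f(b_n)$ cancels:

$$\|b_n-z_n\|^2\le\|b_m-z_m\|^2+2(n-m)\big[f(z'_m)-\sigma\langle w,z_n\rangle+\sigma^2\nu\big]+o(h_n^{-k}).$$

For small $\delta$, (c) shows that the bracket is $h_n^\ell(e+O(\delta)+o(1))$. Multiplying by $h_n^k$ and letting $n\to\infty$, we get

$$L\le(1-\delta)^{k/(k+\ell)}L+2\delta\,\frac{k+2}{k+\ell}\,\big(e+O(\delta)\big).$$

Letting $\delta\to0$ gives $L\le2(k+2)e/k\le6e$.

For the second assertion, drop the left side of (2) and divide by $2(n-m)h_n^\ell$. This gives $\limsup h_n^{-\ell}f(b_n)\le\lambda'/(1-\delta)+L/\delta$. □

REMARK 3.3. Testing (1) against a smoothed solution is the device used for upper bounds in [5] and [11]. Comparison with approximate orbits is also classical (see [12, Section 8]). The lattice structure supplies the companion inequality of Lemma 3.1, and this turns a bound into an asymptotic equality.

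## 4. Blow-Up and the Hidden Objective Function

Suppose $Z$ is a smooth submanifold of the interior of $\Omega$. Every $w\in W$ vanishes on $Z$ together with its gradient. For $s\in Z$, let $H_w(s)$ be the Hessian of $w$ restricted to the normal space at $s$, and put

$$q_w(s,\xi):=\tfrac12\langle H_w(s)\xi,\xi\rangle,\qquad\Delta_w(s):=\det H_w(s).$$

DEFINITION 4.1. The problem is *nondegenerate of codimension* $k\ge1$ if

- $Z$ is a nonempty smooth submanifold, without boundary, of the interior of $\Omega$, and all its components have codimension $k$;
- there is $w_0\in W$ with $\Delta_{w_0}>0$ on $Z$, where we require $w_0=v$ if $v\ne0$.

A finite set $Z$ is allowed, with $k=\dim\Omega$ and counting measure on $Z$. In that case $w_0$ is a nondegenerate certificate of the kind used in super-resolution [6]. A nondegenerate problem has no generalized solution in $X$, so $d(A,B)$ is not attained.

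For the rest of this section, the problem is nondegenerate of codimension $k$.

Let $\mathcal N$ be the normal bundle of $Z$, with the measure $ds\,d\xi$. Fix a thin tubular neighbourhood $U=\{\exp_s\xi:|\xi|<\rho\}$ of $Z$ on which $w_0\ge\text{const}\cdot|\xi|^2$, with a positive constant. The volume element on $U$ is $J(s,\xi)\,ds\,d\xi$, where $J$ is smooth and bounded and $J(s,0)=1$.

We transplant a function $\beta$ on $\mathcal N$ to $\Omega$ by

$$\beta^h(\exp_s\xi):=h^{-k}\beta(s,\xi/h)\ \text{ on }U,\qquad\beta^h:=0\ \text{ outside }U .$$

For $\beta\in L_1\cap L_2$, dominated convergence gives

$$h^k\|\beta^h\|^2\to\|\beta\|^2\quad\text{and}\quad\beta^h\to g\,ds\ \text{ weak*}\qquad(h\to0),\tag{3}$$

where $g(s):=\int\beta(s,\xi)\,d\xi$ is the *marginal* of $\beta$.

Call $g\in L_1(Z)$ *admissible* if $g\,ds$ is a generalized solution. For $w\in W$, define

$$I_w(g):=\int_Zg^p\,\Delta_w^{1/(k+2)}\,ds,\qquad p:=\frac{k+4}{k+2}.$$

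Finally, with $\omega_k$ the volume of the unit ball of $\mathbb R^k$, let

$$\kappa:=\Big(\frac{k+2}{2^{1+k/2}\,\omega_k}\Big)^{2/(k+2)}.$$

LEMMA 4.2. *Let $q(\xi)=\frac12\langle H\xi,\xi\rangle$ be positive definite on $\mathbb R^k$, with $\Delta=\det H$. For a number $c\ge0$, put $\beta=(c-q)^+$ and $g=\int\beta$. Then*

$$c=\kappa g^{p-1}\Delta^{1/(k+2)},\qquad\int\beta^2=\frac{4cg}{k+4},\qquad\int q\beta=\frac k4\int\beta^2 .$$

*Every $\tilde\beta\ge0$ with integral $g$ satisfies $\int(\frac12\tilde\beta^2+q\tilde\beta)\ge\frac\kappa p\,g^p\Delta^{1/(k+2)}$, with equality for $\tilde\beta=\beta$.*

*Proof.* The set $\{q<t\}$ has volume $m(t)=\omega_k(2t)^{k/2}\Delta^{-1/2}$. The identities follow from

$$g=\int_0^cm(t)\,dt,\qquad\int\beta^2=2\int_0^c(c-t)m(t)\,dt,\qquad\int q\beta=cg-\int\beta^2 .$$

For the last assertion, integrate $\frac12\tilde\beta^2+q\tilde\beta\ge c\tilde\beta-\frac12\beta^2$. □

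The profile of the blow-up comes from a finite-dimensional dual program. For $c\in V$ and $w\in W$, let

$$D(c,w):=\langle c,y^*\rangle-\frac12\int_{\mathcal N}\big((c(s)-q_w(s,\xi))^+\big)^2\,ds\,d\xi-\frac12\|w\|^2 .$$

If $v=0$, the Hessian of the optimal $w$ may be singular on part of $Z$. We therefore approximate. For $0<\eta\le1$, put

$$W_\eta:=\{v\}\ \text{ if }v\ne0,\qquad W_\eta:=W+\eta w_0\ \text{ if }v=0 .$$

LEMMA 4.3. *The function $D$ attains its maximum over $V\times W_\eta$ at pairs $(c_\eta,w_\eta)$ which can be chosen bounded in $\eta$. The marginal of $\beta_\eta:=(c_\eta-q_{w_\eta})^+$ is admissible. If $v=0$, then*

$$\langle q_u,\beta_\eta\rangle\le\langle w_\eta,u\rangle\quad\text{for all }u\in W,\tag{4}$$

$$\|w_\eta\|^2-\eta\langle w_\eta,w_0\rangle\le\langle q_{w_\eta},\beta_\eta\rangle\le\|w_\eta\|^2 .\tag{5}$$

*Proof.* Since $\langle c,y^*\rangle=\int c\,d\mu_0$, the function $D$ depends on $c$ only through $c|_Z$. So let $c$ range over a complement in $V$ of the functions vanishing on $Z$. The function $D$ is concave, and it is upper semicontinuous by Fatou's lemma.

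*Claim:* The closed convex set $\{D\ge D(0,w_0)\}$ is bounded.

Otherwise it contains a ray $\{(tc,w_0+tw):t\ge0\}$ with $(c,w)\ne0$. The last term of $D$ forces $w=0$. If $c$ is positive somewhere on $Z$, then the integral in $D$ grows like $t^{2+k/2}$. If not, then $\int c\,d\mu_0<0$, because $\mu_0$ has support $Z$. In both cases $D\to-\infty$ along the ray, which proves the claim.

As $w_0\in W_\eta$, maximizers exist and lie in this compact set. Because $H_{w_\eta}\ge\eta H_{w_0}$, the function $\beta_\eta$ has compact support, and we may differentiate under the integral sign.

Variation of $c$ shows that the marginal is admissible. If $v=0$, variation of $w$ in the direction $u\in W$ gives (4). Equality holds in (4) for $u=w_\eta-\eta w_0$, since then $-u$ is a feasible direction too. This gives (5). □

If $v\ne0$, we choose the same pair for all $\eta$.

LEMMA 4.4. *Put $\Lambda_\eta:=\langle q_v,\beta_\eta\rangle$ if $v\ne0$, and $\Lambda_\eta:=\frac12\|w_\eta\|^2+\eta$ if $v=0$. There is a constant $C$ such that, for all $0<\eta\le 1$ and $0<\delta<1$,*

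$$\limsup h_n^k\|b_n-\beta_\eta^{h_n}\|^2\le C\eta,\qquad\limsup h_n^{-\ell}f(b_n)\le\frac{\Lambda_\eta}{1-\delta}+\frac{C\eta}\delta .$$

*Proof.* We apply Theorem 3.2 with $c=c_\eta1_U$ and $w=w_\eta$. Write $h=h_n$. Then $z_n$ is the transplant of

$$\big(c_\eta(\exp_sh\xi)-h^{-2}w_\eta(\exp_sh\xi)\big)^+\qquad(|\xi|<\rho/h).$$

Since $w_\eta\ge\eta w_0$, these functions vanish outside a fixed compact subset of $\mathcal N$. They converge uniformly to $\beta_\eta$. Therefore

$$\|z_n-\beta_\eta^h\|^2=o(h^{-k}),\qquad h^{-2}\langle w,z_n\rangle\to\lambda:=\langle q_{w_\eta},\beta_\eta\rangle,\qquad\langle c,z_n\rangle\to\langle c_\eta,y^*\rangle .$$

By Lemma 2.2, also $\langle c,b_n\rangle\to\langle c_\eta,y^*\rangle$. So (b) holds, and it remains to choose $z_n'$.

For $\varphi\in V$, expand

$$\langle\varphi,\beta_\eta^h\rangle=\int_{\mathcal N}\varphi(\exp_sh\xi)\,J(s,h\xi)\,\beta_\eta(s,\xi)\,ds\,d\xi$$

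in powers of $h$. The constant term is $\langle\varphi,y^*\rangle$. The linear term vanishes, because $\beta_\eta$ is even in $\xi$. Hence the limit

$$S:=\lim_{h\to0}h^{-2}(Q\beta_\eta^h-y^*)$$

exists in $V$, and $\langle S,u\rangle=\langle q_u,\beta_\eta\rangle$ for all $u\in W$.

*Case 1: $v\ne0$.* Take $z_n':=\beta_\eta^h$. Then $f(z_n')=\langle v,z_n'\rangle+O(h^4)$, so $\lambda'=\lambda$ and $e=0$.

*Case 2: $v=0$.* By (4), $\|P_WS\|^2=\langle S,P_WS\rangle\le\langle w_\eta,P_WS\rangle$. Thus $\|P_WS\|\le\|w_\eta\|$.

The vector $P_WS-S$ lies in the positive dual cone of $W$ in $V$. By the bipolar theorem, this cone is the closure of $QB-\mathbb R_+y$. So there are $x\in B$ and $\tau\ge0$ with

$$\lambda':=\tfrac12\|S+Qx-\tau y\|^2\le\Lambda_\eta .$$

For large $n$, take $z_n':=(1-\tau h^2)\beta_\eta^h+h^2x\in B$. Then (a) holds, and $h^{-2}(Qz_n'-y)\to S+Qx-\tau y$, which gives (c). By (5), $e\le\eta(1+\langle w_\eta,w_0\rangle)$. Since the $w_\eta$ are bounded, the lemma follows. □

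We can now prove the main result.

THEOREM 4.5. *Suppose the problem is nondegenerate of codimension $k$. Then there are $c\in V$ and $w\in W\setminus\{0\}$, with $w=v$ if $v\ne0$, such that*

$$\beta:=(c-q_w)^+$$

*lies in $L_1(\mathcal N)\cap L_2(\mathcal N)$, has an admissible marginal $g$, and satisfies the following for every starting point.*

(i) $\|b_n-\beta^{h_n}\|_1\to0$ *and* $\|b_n-\beta^{h_n}\|=o(h_n^{-k/2})$. *In particular,*
$$\|a_n\|\sim\|b_n\|\sim\|\beta\|\,h_n^{-k/2}.$$

(ii) $b_n\to g\,ds$ *weak\*, and $g$ is the unique admissible minimizer of $I_w$.*

(iii) *If $v\ne0$, then* $\|b_n-a_{n+1}\|^2-\|v\|^2\sim\frac k2\|\beta\|^2h_n^2$.

(iv) *If $v=0$, then $h_n^{-2}(b_n-a_{n+1})\to w$. Moreover, $g$ is the unique admissible minimizer of*
$$\sup\{I_u(\cdot):u\in W,\ \|u\|=1\},$$
*and $w$ is the unique maximizer of $\frac\kappa pI_u(g)-\frac12\|u\|^2$ over $u\in W$.*

*Proof.* Let $\eta\to0$ along a sequence for which $(c_\eta,w_\eta)$ converges, say to $(c,w)$. This choice does not involve the starting point. We have $\beta_\eta\to\beta$ pointwise. By Lemma 4.4 and (3),

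$$\|\beta_\eta-\beta_{\eta'}\|\le\sqrt{C\eta}+\sqrt{C\eta'},$$

so $\beta_\eta\to\beta$ in $L_2$.

The integrals $\int|\xi|^2\beta_\eta$ are bounded: this is trivial if $v\ne0$, and follows from (4) with $u=w_0$ if $v=0$. Hence $\beta_\eta\to\beta$ in $L_1$ as well. Thus $g$ is admissible, and in particular $\beta\ne0$.

Since $\beta$ is integrable, $\Delta_w>0$ at almost every point of $Z$ where $c>0$. So $w\neq0$, and Lemma 4.2 yields

$$c^+=\kappa g^{p-1}\Delta_w^{1/(k+2)}\ \text{ a.e. on }Z,\qquad\langle q_w,\beta\rangle=\tfrac k4\|\beta\|^2=\lim\langle q_{w_\eta},\beta_\eta\rangle .\tag{6}$$

If $v=0$, then (4), (5), (6) and Fatou's lemma give

$$\langle q_w,\beta\rangle=\|w\|^2,\qquad\langle q_u,\beta\rangle\le\langle w,u\rangle\quad(u\in W).\tag{7}$$

(i): The $L_2$ estimate follows from Lemma 4.4 and (3) as $\eta\to0$. It gives the growth of $\|b_n\|$, and also of $\|a_n\|$, because $b_n-a_{n+1}$ is bounded.

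Fix $R>0$ and let $U_n$ be the tube of radius $Rh_n$ about $Z$. Its volume is $O(h_n^k)$, so the Cauchy–Schwarz inequality gives $\int_{U_n}|b_n-\beta^{h_n}|\to0$. The total masses of $b_n$ and $\beta^{h_n}$ have the same limit. Therefore

$$\limsup\|b_n-\beta^{h_n}\|_1\le2\int_{|\xi|\ge R}\beta,$$

and we let $R\to\infty$.

Since $w\ge0$ everywhere and $w=O(h_n^2)$ on $U_n$, restricting to $U_n$ and letting $R\to\infty$ also shows that

$$\liminf h_n^{-2}\langle w,b_n\rangle\ge\langle q_w,\beta\rangle .\tag{8}$$

(ii): Weak\* convergence follows from (i) and (3). If $\tilde g$ is admissible, then convexity and (6) give

$$I_w(\tilde g)-I_w(g)\ge\frac p\kappa\int_Zc^+(\tilde g-g)\ge\frac p\kappa\int_Zc\,(\tilde g-g)=0 .$$

By strict convexity, equality forces $\tilde g=g$ a.e. on $\{\Delta_w>0\}$. This set carries the whole mass of $g$, and $\tilde g$ has the same mass. Hence $\tilde g=g$.

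(iii): We have $f(b_n)\ge\langle v,b_n\rangle$. So (8) and Lemma 4.4, with $\eta\to0$ and then $\delta\to0$, give $h_n^{-2}f(b_n)\to\langle q_v,\beta\rangle$. Now use (6) and $b_n-a_{n+1}=Qb_n-y$.

(iv): Let $r_n:=h_n^{-2}(Qb_n-y)$. In the same way, Lemma 4.4 gives $\limsup\|r_n\|\le\|w\|$. By (7) and (8), $\liminf\langle w,r_n\rangle\ge\|w\|^2$. Thus $r_n\to w$.

For $u\in W$, the last part of Lemma 4.2 (trivial on fibres where $\Delta_u=0$) and (7) give

$$\frac\kappa pI_u(g)\le\tfrac12\|\beta\|^2+\langle q_u,\beta\rangle\le\tfrac12\|\beta\|^2+\langle w,u\rangle,$$

with equality throughout for $u=w$. Subtracting $\frac12\|u\|^2$ proves the assertion about $w$.

We also see that $I_u(g)\le I_w(g)$ whenever $\|u\|=\|w\|$. By (ii), $I_w(g)<I_w(\tilde g)$ for every other admissible $\tilde g$. As $I_u$ is positively homogeneous in $u$, of degree $k/(k+2)$, the assertion about $g$ follows. □

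REMARKS 4.6.

- By (6), the limit has the explicit form
$$g=(c^+/\kappa)^{1+k/2}\,\Delta_w^{-1/2},$$
read as $0$ where $c\le0$. Thus the algorithm favours the places where $w$ is flat. The factor $\Delta_w^{-1/2}$ is familiar from Laplace's method [10].
- For finite $Z$, we have found $f(b_n)\sim\text{const}\cdot n^{-\ell/(\dim\Omega+\ell)}$. So Chizat's exponents [5] for $q=2,4$ are attained by every such nondegenerate problem and every starting point. In general, the codimension of $Z$ takes the place of $\dim\Omega$.
- Truncated paraboloids are the Barenblatt profiles of the porous medium equation. They also govern quadratically regularized optimal transport [8], where they arise from an explicit $L_2$ penalty. Von Neumann's algorithm produces them without one.

## 5. The Trigonometric Moment Problem

Let $\Omega=\mathbb R/2\pi\mathbb Z$, and let $V$ consist of the trigonometric polynomials of degree at most $N$, where $N\ge1$. If $y\in\operatorname{int}M$, the algorithm converges linearly. If $y^*=0$, the distance is attained at $0\in B$ and the iterates are bounded.

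In all other cases $y^*$ is a nonzero boundary point of $M$, so $W\ne\{0\}$. A nonzero element of $W$ has at most $N$ zeros, and $V$ interpolates arbitrary values on them. Hence, as is classical [9], there is exactly one generalized solution,

$$\mu=\sum_{j=1}^rm_j\delta_{s_j},\qquad m_j>0,\quad1\le r\le N,$$

and $b_n\to\mu$ weak\*. For small $\rho>0$, put

$$K_{j,\rho}(s):=\frac{3m_j}{4\rho}\Big(1-\frac{(s-s_j)^2}{\rho^2}\Big)^+ .$$

This is Epanechnikov's kernel [7], with mass $m_j$ and half-width $\rho$. Note that

$$\|K_{j,\rho}\|^2=\frac{3m_j^2}{5\rho},\qquad QK_{j,\rho}=m_jQ\delta_{s_j}+O(\rho^2).$$

THEOREM 5.1. *Suppose $y\notin\operatorname{int}M$ and $y^*\ne0$. Then the following holds for every starting point.*

(i) *If $v=0$, let $w$ be the maximizer over $u\in W$ of*
$$\frac9{20}\Big(\frac23\Big)^{1/3}\sum_jm_j^{5/3}u''(s_j)^{1/3}-\frac12\|u\|^2 .$$
*Then $w''(s_j)>0$ for all $j$, and*
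$$\Big\|b_n-\sum_jK_{j,\rho_j(n)}\Big\|=o(n^{1/10}),\qquad\rho_j(n):=\Big(\frac{3m_j}{2w''(s_j)}\Big)^{1/3}\Big(\frac3{5n}\Big)^{1/5}.$$

(ii) *If $\Gamma:=\{j:v''(s_j)>0\}$ is nonempty, then*
$$\Big\|b_n-\sum_{j\in\Gamma}K_{j,\rho_j(n)}\Big\|=o(n^{1/6}),\qquad\rho_j(n):=\Big(\frac{3m_j}{2nv''(s_j)}\Big)^{1/3}.$$
*For almost every $y\notin M$ with $y^*\ne0$, we have $\Gamma=\{1,\dots,r\}$.*

(iii) *If $v\ne0$ and $\Gamma=\emptyset$, then $n^{-1/10}\|b_n\|$ eventually lies between two positive constants.*

*Thus $\|b_n\|$ has exact order $n^{1/6}$ in case (ii), and $n^{1/10}$ otherwise.*

*Proof.* Let $u_0(s):=\prod_j(1-\cos(s-s_j))$. It belongs to $W$, and $u_0''(s_j)>0$ for all $j$. So (i) is Theorem 4.5 with $k=1$ and $w_0=u_0$.

(ii): Apply Theorem 3.2 with $k=1$, $h=h_n=n^{-1/3}$ and $w=v$. Write $\rho_j(n)=R_jh$, choose small arcs $U_j$ about the $s_j$, and take

$$c:=\sum_{j\in\Gamma}\frac{3m_j}{4R_j}1_{U_j},\qquad z_n':=\sum_{j\in\Gamma}K_{j,R_jh}+\sum_{j\notin\Gamma}K_{j,h^{3/4}} .$$

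As in Lemma 4.4, $z_n$ and the first sum in $z_n'$ have the same rescaled limits. The second sum has squared norm $o(1/h)$. This gives (a), and (b) follows from $b_n\to\mu$.

For $j\notin\Gamma$, nonnegativity of $v$ implies $v(s)=O((s-s_j)^4)$. So the second sum contributes only $O(h^3)$ to $\langle v,z_n'\rangle$. Also $\|Qz_n'-y^*\|^2=O(h^3)$. Hence (c) holds with $\lambda'=\lambda$, and $e=0$.

Now suppose $v\ne0$ and $v''(s_j)=0$ for some $j$. Then $v$ is the product of $u_0(s)(1-\cos(s-s_j))$ and a trigonometric polynomial of degree at most $N-r-1$. The corresponding data $y=Q\mu-v$ depend smoothly on $2r+2(N-r-1)+1=2N-1$ parameters. Since $\dim V=2N+1$, they form a null set.

(iii): Let $\rho:=n^{-1/5}$ and $z:=\sum_jK_{j,\rho}$. Then $f(z)=O(\rho^4)$, so (1) with $m=0$ gives $\|b_n\|^2=O(1/\rho)$ and $f(b_n)=O(\rho^4)$. Therefore

$$\langle u_0,b_n\rangle=\langle u_0,Qb_n-y^*\rangle=O(\rho^2).$$

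By Chebyshev's inequality, at least half the mass of $b_n$ lies within distance $O(\rho)$ of $Z$. The Cauchy–Schwarz inequality now gives $\|b_n\|^2\ge\text{const}/\rho$. □

EXAMPLE 5.2. Let $N=1$ and $y=Q(m\delta_0)$. Then $W$ is the ray spanned by $1-\cos$, whose squared norm is $3\pi$. Carrying out the maximization in (i), we find the half-width

$$\rho_1(n)=(27\pi/n)^{1/5},$$

whatever the mass $m>0$ and the starting point.

## 6. Two Further Examples

In the first example there are infinitely many generalized solutions, so the hidden objective function makes a real choice.

EXAMPLE 6.1. *Let $\Omega$ be the unit sphere of $\mathbb R^3$ and $V$ the space of quadratic forms. Let $\mu$ be a probability measure on the equator $\{s_3=0\}$ with $\int\sin2\theta\,d\mu=0$ and $0<\int\cos2\theta\,d\mu<1$, where $\theta$ is the longitude. Put $y:=Q\mu-\tau s_3^2$, where $\tau\ge0$. Then $b_n$ converges weak\* to the admissible density of least $L_{5/3}$ norm on the equator, which has the form*

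$$g(\theta)=\big((c_0+c_1\cos2\theta)^+\big)^{3/2}.$$

*Proof.* Kolmogorov's criterion gives $y^*=Q\mu$ and $v=\tau s_3^2$. All generalized solutions live on the equator, and one of them has a positive density, namely a Poisson kernel in $2\theta$. So $Z$ is the equator and $W=\mathbb R_+s_3^2$. The problem is nondegenerate of codimension 1, and $\Delta_w$ is constant. Apply Theorem 4.5 and (6). By uniqueness, $g$ is even in $\theta$. □

Up to rotation and scaling, the data of this example with $\tau>0$ fill an open subset of $V$. Indeed, $y^*$ and $v$ depend continuously on $y$, and the ranks 2 and 1 of the associated positive semidefinite matrices persist, since their sum cannot exceed 3.

Finally, the second condition in Definition 4.1 cannot be omitted.

EXAMPLE 6.2. *There is a $C^\infty$ function $u\ge0$ on the circle, vanishing only at $0$ and $\pi$, with the following property. For $V=\operatorname{span}\{1,u\}$, $y=Q\delta_0$ and $b_0=0$, both $\delta_0$ and $\delta_\pi$ are weak\* cluster points of $(b_n)$.*

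*Proof.* For every nonnegative $u$ with these zeros, $v=0$, and the generalized solutions are the probability measures on $Z=\{0,\pi\}$.

*Claim:* If the two zeros have orders $2i$ and $2i+2$, then $b_n$ converges to the point mass at the zero of higher order.

Say that this zero is $\pi$. Let $z$ be a parabolic kernel of mass 1 at $\pi$, with half-width $\rho:=n^{-1/(4i+5)}$. Then $\langle1,Qz-y\rangle=0$ and $\langle u,Qz-y\rangle=O(\rho^{2i+2})$, so $f(z)=O(\rho^{4i+4})$. From (1) we obtain

$$\|b_n\|^2=O(1/\rho),\qquad\langle u,b_n\rangle=O(\rho^{2i+2}).$$

Choose $1<\gamma<(i+1)/i$. By the first estimate, the mass of $b_n$ in $\{|s|\le\rho^\gamma\}$ tends to $0$. By the second, so does its mass in $\{\rho^\gamma\le|s|\le1\}$. This proves the claim.

We now construct functions $u_i$ with zeros of orders $2i$ and $2i+2$, starting from any such $u_1$. If $s_i$ is the zero of lower order of $u_i$, put

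$$u_{i+1}(s):=u_i(s)\Big(\frac{1-\cos(s-s_i)}{1-\cos(s-s_i)+\varepsilon_i^2}\Big)^2 .$$

The order at $s_i$ becomes $2i+4$, so the two zeros exchange roles. By Leibniz's rule, $u_{i+1}\to u_i$ in $C^{2i-1}$ as $\varepsilon_i\to0$.

By the claim, there is $n_i\ge i$ such that the iterate $b_{n_i}$ belonging to $u_i$ is at distance less than $1/i$ from $\delta_{s_i+\pi}$ in the bounded Lipschitz metric. For fixed $n$, the iterate $b_n$ depends continuously on $u$ in the uniform norm. So this inequality persists on a closed uniform ball about $u_i$.

Choose the $\varepsilon_i\le2^{-i}$ inductively, so small that $\|u_{i+1}-u_i\|_{C^{2i-1}}\le2^{-i}$ and that $u_{i+1}$ lies in the interior of all the balls chosen so far. Then $(u_i)$ converges to a $C^\infty$ function $u$ which lies in all the balls. Since $\sum\varepsilon_i^2<\infty$, it is positive outside $\{0,\pi\}$. This $u$ has the required property. □

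REMARK 6.3. Theorem 4.5 does not cover sets $Z$ which meet the boundary of $\Omega$ or have components of different dimensions. In case (iii) of Theorem 5.1 we have determined only the order of growth. We do not know whether $(b_n)$ converges weak\* for all data when $\Omega$ and $V$ are real analytic.
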